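# Polynomial-Time Treatment Allocation Under Budget Constraints When Linear Rules Are Optimal at Every Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian treatment rules attain nearly root-$n$ regret under a budget constraint, provided that their Gibbs posterior can be sampled. We determine what is attainable in polynomial time when a linear rule is first-best at every price $u$ of the budget, negative prices included. We assume a Hölder-type condition of order $\beta\ge0$ and a coefficient path of bounded length, and we allow factors polynomial in the number of features. Suppose the conditional effect and cost lie in a known convex cone that leaves the decision open. If learning with errors (LWE) is hard, the best polynomial-time regret exponent is exactly $1/(2+2\beta)$ when the cone contains no line, and zero otherwise. The positive result needs no hardness assumption: one pass through the data serves all prices, with unknown costs of either sign. For polynomial-time procedures that see outcome and cost only through $Y-uC$, the exponent under LWE is zero for every such cone. In particular, under LWE the Gibbs posterior cannot be sampled efficiently from its density, even in models where our algorithm has nearly root-$n$ regret.

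## 1 Introduction

This paper asks how well a budget-constrained treatment rule can be estimated in polynomial time. A standard way to handle a budget is to give it a price $u$ and replace the outcome $Y$ by $Y-uC$, where $C$ is the cost. Pellatt (2022) exponentiates the empirical penalized welfare of linear rules to form a Gibbs posterior. Under regularity conditions, the resulting stochastic rule comes within $O(\log n/\sqrt n)$ of the best linear rule that costs no more. Part of its appeal is that simulation replaces non-convex optimization. The guarantee concerns the exact posterior, however, and the time needed to sample it is left open.

Without assumptions on the population, the problem contains agnostic learning of halfspaces, which is believed to be intractable. We therefore study the case in which the linear class is correctly specified: at every price, some linear rule is first-best. This does not require a model for either the treatment effect or the treatment cost. For example, both may be multiplied by an arbitrary unknown take-up probability.

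Two further ingredients describe the problem. A parameter $\beta$ measures how close to the decision boundary a person with a given net benefit can be. The value $\beta=0$ gives a geometric margin, and $\beta=1$ gives a Lipschitz-type condition. A cone records which combinations of effect and cost are considered possible. It contains a line when two people can have exactly opposite effect-cost pairs.

Our main result, Theorem 5.1, finds the supremum of the exponents $r$ for which regret $\mathrm{poly}(q)\,n^{-r}$ is attainable with $q$ features. It assumes a convex cone that leaves the decision open, an inverse-polynomial constant in the condition of order $\beta$, and a coefficient path of bounded length. The last two rows assume that LWE is hard.

| Procedures | Cone contains no line | Cone contains a line |
|---|---|---|
| Unlimited time | $1/2$ | $1/2$ |
| Polynomial time | $1/(2+2\beta)$ | $0$ |
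| Polynomial time, seeing $Y$ and $C$ only through $Y-uC$ | $0$ | $0$ |

We draw three conclusions. First, if the cone contains no line, the whole welfare-cost frontier can be learned quickly. Our algorithm runs in nearly linear time and permits harmful treatments and cost savings. It also yields rules for predetermined budgets whose welfare shortfall and overspending do not depend on the Lagrange multiplier.

Second, computation has an exact price in data. For $\beta=1$, regret $\Delta$ requires about $\Delta^{-2}$ observations with unlimited time and about $\Delta^{-4}$ in polynomial time.

Third, merging outcomes and costs into one objective leaves the statistical exponent unchanged but can make an easy problem intractable. The Gibbs posterior, penalized empirical welfare maximization, and outcome-weighted learning at a given price all take this step.

Section 2 reviews related work and Section 3 gives the setting. Section 4 presents the algorithm, Section 5 the exact exponents, and Section 6 concludes. Proofs are in the Appendix.

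## 2 Related Literature

Bhattacharya and Dupas (2012), H. Sun et al. (2021), L. Sun (2021) and Pellatt (2022) study treatment allocation under budgets. The first two estimate conditional effects or benefit-cost ratios. The last two work directly with a class of rules, as in Kitagawa and Tetenov (2018). Zhao et al. (2012) obtain a convex problem by using a surrogate loss. We ask what any efficient procedure can achieve.

The closest positive result is due to Kalai (2007). He showed by boosting that Lipschitz regression functions on the unit ball whose level sets are all halfspaces can be learned in polynomial time; see also Kalai and Sastry (2009). With a known constant cost, the mere existence of a polynomial rate is therefore not new. In our setting neither regression function need have halfspace level sets, and the benefit-cost ratio is not the conditional mean of an observed variable. Unknown costs of either sign, the sharp exponent and the converse results are what we add.

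Our algorithm uses the root-finding step of defensive forecasting (Vovk, Takemura and Shafer, 2005), applied to an odd function on the circle of prices. The principle that multicalibration and a weak learning condition together imply accuracy is developed by Globus-Harris et al. (2023). Luo, Senapati and Sharan (2025) give multicalibration rates for linear functions. Our conversion to linear rules combines the distillation idea of Chen et al. (2020) with the reweighted perceptron of Chandrasekaran et al. (2025).

Correct specification at a single price is closely related to the Massart noise model. Diakonikolas, Kane, Manurangsi and Ren (2022) proved that model hard under subexponential LWE, building on Diakonikolas and Kane (2022). We borrow their device of hiding parallel layers with varying spacings, which is related to Bruna et al. (2021). Diakonikolas et al. (2023) give a statistical-query sample-size gap for halfspaces with random label noise. Our lower bound for the exact exponent must respect linearity at all prices, and it rests on a Hellinger estimate for the hidden layers.

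## 3 Setup and Assumptions

### 3.1 Statistical Setting and Policy Maker's Problem

We observe $(Y_i,C_i,D_i,X_i)$ for $i=1,\dots,n$, with $n\ge2$. Here $X$ denotes covariates, $D\in\{0,1\}$ is the treatment, and $(Y,C)=(Y_D,C_D)$ in terms of potential outcomes and costs.

**Assumption 3.1.** The sample is i.i.d., $(Y_0,Y_1,C_0,C_1)\perp D\mid X$, and $e(x)=P(D=1\mid X=x)\in(0,1)$ is known. The scores
$$\delta_i=\Big(\frac{D_i}{e(X_i)}-\frac{1-D_i}{1-e(X_i)}\Big)(Y_i,C_i)^\top$$
satisfy $\|\delta_i\|\le M$.

Thus $\delta(x)=E[\delta_i\mid X_i=x]=(\delta_y(x),\delta_c(x))^\top$ is the conditional effect of treatment on outcome and cost. A rule is a measurable map $f$ from covariates to $[0,1]$. Its welfare and cost are $W(f)=E[\delta_y f]$ and $K(f)=E[\delta_c f]$. The first-best welfare with budget $B$ is $V(B)=\sup\{W(f):K(f)\le B\}$.

For a unit vector $\omega\in\mathbb R^2$, define the regret
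$$L_\omega(f)=E\big[\omega^\top\delta(X)\,\big(1\{\omega^\top\delta(X)>0\}-f(X)\big)\big].\tag{1}$$
The price $u$ corresponds to $\omega(u)=(1,-u)^\top/\sqrt{1+u^2}$. For $u\ge0$,
$$V(K(f))-W(f)\le\sqrt{1+u^2}\,L_{\omega(u)}(f).$$
So (1) controls the comparison with rules of no greater cost that Pellatt (2022) studies.

### 3.2 The Model

Let $\phi(x)\in\mathbb R^q$ be known features with $\|\phi(x)\|\le1$. The linear rules are $f_\theta(x)=1\{\phi(x)^\top\theta>0\}$.

**Assumption 3.2.** Almost surely $\delta(X)\in\mathcal K$, where $\mathcal K\subseteq\mathbb R^2$ is a known finite union of closed sectors and rays from the origin.

Put $\zeta=\frac12\min\{\|v+v'\|:v,v'\in\mathcal K,\ \|v\|=\|v'\|=1\}$. Then $\zeta>0$ exactly when $\mathcal K$ contains no line through the origin. The cone of nonnegative effects and costs has this property. So does $\{(y,c):y\ge0,\ y+c\ge0\}$, which allows cost savings.

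**Assumption 3.3.** There are $\gamma>0$, $\beta\ge0$ and vectors $\theta_\omega=-\theta_{-\omega}$ with $\|\theta_\omega\|\le1$ such that, for every unit $\omega$,
$$\big(\omega^\top\delta(X)\big)\big(\phi(X)^\top\theta_\omega\big)\ge\gamma\,|\omega^\top\delta(X)|^{1+\beta}\quad\text{a.s.}\tag{2}$$

We write $\ell\in[0,\infty]$ for the total variation of $a\mapsto\theta_{(\cos a,\sin a)}$ on $[0,\pi)$, and call it the path length.

Condition (2) says that $f_{\theta_\omega}$ is first-best, and that people with large net benefits or losses are not close to its boundary. If effects and costs are nonnegative and $\phi$ includes an intercept, constant rules handle all negative prices. Only prices that arise from budgets then matter.

For an example, let $\delta(x)=g(x)(\phi(x)^\top\theta_y,\phi(x)^\top\theta_c)^\top$, with $0\le g\le1$ arbitrary and $\|\theta_y\|^2+\|\theta_c\|^2\le R^2$. Taking $\theta_\omega=[\theta_y\ \theta_c]\,\omega/R$ gives $\beta=1$, $\gamma=1/R$ and $\ell\le\pi$. In general, the dependence of $\theta_\omega$ on $\omega$ is unknown and may be nonlinear or discontinuous.

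### 3.3 Computational Setting

A procedure runs in *polynomial time* if it produces its rule, and evaluates it at any point, in time polynomial in $n$ and $q$. Procedures may be randomized. Real inputs are supplied to polynomially many bits, fixed parameters are taken to be rational, and we suppress exponentially small rounding errors.

A procedure is *penalized at price $u$* if it uses the sample only through $(Y_i-uC_i,D_i,X_i)_{i\le n}$. One example is a draw from the Gibbs posterior with prior $\pi$,
$$d\hat\rho_{\lambda,u}(\theta)\propto\exp\{\lambda[W_n(f_\theta)-uK_n(f_\theta)]\}\,d\pi(\theta),$$
where $(W_n(f),K_n(f))^\top=n^{-1}\sum_i\delta_if(X_i)$.

Let $\chi$ be the distribution on $\mathbb Z$ with mass proportional to $\exp(-\pi j^2/(9d))$. Draw $s\sim\chi^d$ once. An LWE sample modulo $N$ is a vector $\mathbf a\in\mathbb Z_N^{d+1}$ whose first $d$ coordinates are uniform and whose last is $\sum_{i\le d}s_ia_i+e$, with fresh $e\sim\chi$.

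**Assumption 3.4 (LWE).** For every fixed integer $k\ge2$, let $N$ be the least prime above $d^k$. No polynomial-time algorithm distinguishes polynomially many LWE samples from uniform vectors with advantage at least $1/3$ for all large $d$.

This standard assumption is supported by reductions from worst-case lattice problems (Regev, 2009; Applebaum et al., 2009). It is used only in Section 5.

## 4 A One-Pass Estimator of the Frontier

### 4.1 The Algorithm and Its Regret

The algorithm looks for each person's break-even direction, that is, an $\omega$ with $\omega^\top\delta(x)=0$. This identifies the line through $\delta(x)$. The cone then determines which half of that line contains $\delta(x)$.

Let $J=\lceil\log_2n\rceil$, $m=2^J$ and $\omega_j=(\cos(\pi j/m),\sin(\pi j/m))^\top$ for $0\le j\le m$. Let $v_j$ be a unit vector in $\mathcal K$ minimizing $|\omega_j^\top v|$. Let $\mathcal I$ be the collection of dyadic blocks of $\{0,\dots,m-1\}$. For $j<m$, put $\psi_j=(1\{j\in I\})_{I\in\mathcal I}$, and set $\psi_m=-\psi_0$.

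---

**Break-even algorithm**

**Input.** The sample, the features and the cone.

*Step 1: Initialization.* Set $G_1=0\in\mathbb R^{q\times\mathcal I}$.

Iterate Steps 2 and 3 for $i=1,\dots,n$.

*Step 2: Root finding.* For a covariate value $x$, put $g_j=\phi(x)^\top G_i\psi_j$. Since $g_m=-g_0$, bisection finds an index $j=j_i(x)<m$ with $g_jg_{j+1}\le0$. Let $p=p_i(x)$ be the largest number in $[0,1]$ with $pg_j+(1-p)g_{j+1}=0$.

*Step 3: Update.* With $j=j_i(X_i)$ and $p=p_i(X_i)$, set
$$G_{i+1}=G_i+(\omega_j^\top\delta_i)\,\phi(X_i)\,\big(p\psi_j+(1-p)\psi_{j+1}\big)^\top.$$

**Output.** For every unit $\omega$, the rule $\hat f_\omega(x)=n^{-1}\sum_{i=1}^n1\{\omega^\top v_{j_i(x)}>0\}$.

---

Each $\psi_j$ has $J+1$ nonzero entries, so the pass takes $O(nq\log^2n)$ operations. Replaying it evaluates a rule at a new point. The algorithm does not use $\gamma$, $\beta$, $\ell$ or $M$.

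**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold with $\zeta>0$, and let $\epsilon\in(0,1)$. For a universal constant $C_*$, put*
$$\Gamma=C_*M\log(n/\epsilon)\min\Big\{\sqrt{\tfrac{1+\ell}{n}},\ n^{-1/3}\Big\},\qquad \Delta_n=\frac3\zeta\Big[\Big(\frac\Gamma\gamma\Big)^{1/(1+\beta)}+\Gamma\Big].$$
*With probability at least $1-\epsilon$, $L_\omega(\hat f_\omega)\le\Delta_n$ for all unit $\omega$ simultaneously.*

The bound does not involve $q$. Up to logarithms, its order is $n^{-1/(2+2\beta)}$ for paths of bounded length and $n^{-1/(3+3\beta)}$ for arbitrary paths.

### 4.2 Predetermined Budgets and Linear Rules

The rule $\hat f_\omega$ depends on $\omega$ only through the signs of $\omega^\top v_j$ for $j<m$. There are thus at most $4m$ distinct rules. Compute their empirical welfare and cost on a second sample of size $n$, and put $\Delta_n'=M\sqrt{2\log(32n/\epsilon)/n}$. Let $\hat f_B$ maximize $W_n$ over mixtures of these rules, subject to $K_n\le B+\Delta_n+\Delta_n'$. This is a linear program.

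**Corollary 4.1.** *Under the conditions of Theorem 4.1, with probability at least $1-2\epsilon$, every budget $B$ that some rule can meet satisfies*
$$W(\hat f_B)\ge V(B)-\Delta_n-2\Delta_n',\qquad K(\hat f_B)\le B+\Delta_n+2\Delta_n'.$$

A policy maker may require a lottery over linear rules. One further pass provides it. Fix $\omega$ and a rule $h$, such as $\hat f_\omega$. Put $\Delta''=(M/(\gamma\sqrt n))^{1/(1+\beta)}$ and $\eta=\gamma(\Delta'')^\beta$. On a fresh sample, start from $\theta^{(1)}=0$ and set
$$\theta^{(i+1)}=\theta^{(i)}+\frac{\eta}{M\sqrt n}\,g^{(i)},\qquad g^{(i)}=\frac{|h(X_i)-f_{\theta^{(i)}}(X_i)|\;\omega^\top\delta_i}{|\phi(X_i)^\top\theta^{(i)}|+\eta}\,\phi(X_i).$$

**Theorem 4.2.** *Under Assumptions 3.1 and 3.3, the rule $\bar f=n^{-1}\sum_{i\le n}f_{\theta^{(i)}}$ satisfies $E\,L_\omega(\bar f)\le L_\omega(h)+2\Delta''$.*

Unlike the first pass, these two steps use the constants in the assumptions.

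## 5 Exact Regret Exponents

Fix $\beta\ge0$, a price $u\ge0$ and a closed **convex** cone $\mathcal K$. Suppose that $\mathcal K$ contains a point with $y>uc$ and a point with $y<uc$. Otherwise a constant rule is known to be optimal.

Let $\mathcal P_q$ be the set of distributions with $q$ features that satisfy Assumptions 3.1–3.3 with $e\equiv1/2$, $M=2$, $\gamma=q^{-4}$ and $\ell\le6$. Larger polynomial bounds on $1/\gamma$ and $\ell$ give the same results.

**Definition 5.1.** A procedure *attains exponent $r$* if, for some constant $A$, all $n,q\ge2$ and all $P\in\mathcal P_q$, its rule has $L_{\omega(u)}\le q^An^{-r}$ with probability at least $2/3$. Let $r_{\rm all}$, $r_{\rm poly}$ and $r_{\rm pen}$ be the suprema of the exponents attained by arbitrary procedures, polynomial-time procedures, and polynomial-time procedures penalized at price $u$.

**Theorem 5.1.** *Part (a) holds unconditionally. Parts (b)–(d) hold under Assumption 3.4.*

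*(a) $r_{\rm all}=1/2$.*

*(b) $r_{\rm poly}=1/(2+2\beta)$ if $\mathcal K$ contains no line, and $r_{\rm poly}=0$ otherwise.*

*(c) $r_{\rm pen}=0$.*

*(d) Suppose $\mathcal P_q$ is enlarged by waiving (2) on one pair of opposite arcs of length $q^{-1/3}$ that do not contain $\omega(u)$. Then $r_{\rm poly}=0$ for every $\mathcal K$ as above.*

The exponent in (b) comes from two hidden groups with net benefits of order $\pm\alpha$. Condition (2) allows them to lie about $\alpha^\beta$ apart. Their effects then nearly cancel in every efficient test, leaving a signal of order $\alpha^{1+\beta}$. Equating this with $n^{-1/2}$ gives $\alpha=n^{-1/(2+2\beta)}$. Part (d) shows that correct specification matters even at prices far from the one being used.

These lower bounds also apply to procedures that take a budget as input and have a guarantee of the form in Corollary 4.1. Running such a procedure on a grid of budgets, and choosing among the results on fresh data, solves the problem at price $u$.

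Say that an algorithm *samples* $\hat\rho_{\lambda,u}$ if, for all $n$, $q$ and $P\in\mathcal P_q$, the expected total variation distance between its output law and $\hat\rho_{\lambda,u}$ is at most $1/4$.

**Corollary 5.1.** *Let $\pi$ be a centered isotropic normal prior and let $\lambda$ be a fixed multiple of $\sqrt{nq}$, as in Theorem 4.3 of Pellatt (2022). Under Assumption 3.4, no polynomial-time penalized algorithm samples $\hat\rho_{\lambda,u}$. If $\beta>0$ or $\mathcal K$ contains a line, no polynomial-time algorithm does.*

The first statement covers every Markov chain or tempering scheme that accesses the data only through the unnormalized posterior density. Both statements are worst-case results as $q$ grows. They are compatible with good performance when there are few features.

Finally, when $q$ is large, the rate in Theorem 4.1 is optimal without any hardness assumption.

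**Theorem 5.2.** *There is $c_*>0$, depending only on $\mathcal K$ and $u$, with the following property. For every integer $1\le k\le n^{\beta/(1+\beta)}$ and every procedure, some $P\in\mathcal P_{k+1}$ satisfying (2) with $\gamma=1/2$ has $E\,L_{\omega(u)}\ge c_*\sqrt{k/n}$.*

The largest permitted $k$ gives a lower bound of order $n^{-1/(2+2\beta)}$.

## 6 Conclusion

We have found, under LWE, the exact polynomial-time regret exponent for the model of Section 5. Tractability depends on whether two people can have opposite effect-cost pairs, and on whether the estimator keeps outcomes and costs separate.

For paths of unrestricted length and convex cones without a line, our results place the exponent between $1/(3+3\beta)$ and $1/(2+2\beta)$. We have not determined its value. Estimated propensity scores and multiple treatment arms are also left for future work.

## Appendix A: Proofs

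### A.1 Preliminaries for the Lower Bounds

Throughout, $d$ is sufficiently large and $s\in\mathbb Z^d$ satisfies $\|s\|_\infty\le d$. For $z\in\mathbb R^{d+1}$, put
$$t(z)=z_{d+1}-\sum_{i\le d}s_iz_i,\qquad\Phi(z)=\prod_{i=1}^{d+1}\varphi(z_i),\qquad\varphi(v)=\cos^2(\pi v/2)\,1\{|v|\le1\}.$$
Note that $\sum_{k\in\mathbb Z}\varphi(v+k)=1$ for every $v$.

Give each hyperplane $\{t=c\}$ the measure $\Phi(z)\,dz_1\cdots dz_d$, and let $\mu_c$ be its image under $z\mapsto z/\|z\|$. For $|c|<1/2$, the measures on the hyperplanes $\{t=j+c\}$, $j\in\mathbb Z$, sum to a probability law. Let $Z$ have this law, and call $j=t(Z)-c$ its *layer*. Write $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$.

**Lemma A.1.**

*(a) $P(j=0)\ge1/(3d^2)$ and $P(j=0,\|Z\|<1)\le2^{-d}$.*

*(b) If $cc'>0$, then $H(\mu_c,\mu_{c'})\le3d\,|\log(c/c')|$.*

*(c) If $c/c'\ge1$, then $\mu_c\le(c/c')^d\mu_{c'}$.*

**Proof.** Part (a). The mass of $\mu_c$ is the density at $c$ of $t(U)$, where $U$ has density $\Phi$. This density is even and log-concave, so layer $0$ is the heaviest. It vanishes outside $(-d^2-1,d^2+1)$, so at most $3d^2$ layers have positive mass. The second probability is at most the volume of the unit ball in $\mathbb R^d$.

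Parts (b) and (c). Write $z=cy$ with $t(y)=1$. In the coordinates $y_1,\dots,y_d$, the measure has density $|c|^d\Phi(cy)$. The point $z/\|z\|$ depends only on $y$ and the sign of $c$. Since $\Phi(cy)$ is non-increasing in $|c|$, part (c) follows.

The function $\Psi=\sqrt\Phi$ is Lipschitz. The derivative of $|c|^{d/2}\Psi(cy)$ with respect to $\log|c|$ is, almost everywhere,
$$|c|^{d/2}\Big[\tfrac d2\Psi(z)+\sum_iz_i\,\partial_i\Psi(z)\Big]_{z=cy}.$$
The function $\sqrt\varphi$ has $L^2$ norm and supremum equal to $1$. For its derivative, both equal $\pi/2$. Also $|z_i|\le1$ on the support. Changing variables back to $z_1,\dots,z_d$ shows that the display has $L^2$ norm at most $d/2+(d+1)\pi/2\le3d$. Integrating over $\log|c|$ proves (b), because taking images of measures cannot increase $H$. ∎

A *design* is a finite list of intervals in $(-1/2,1/2)$, each with a probability and a label $\sigma\in\{-1,1\}$. Its *reference law* is generated as follows. Draw an interval, draw $c$ uniformly from it, and draw $Z$. Condition on the complement of $\{j=0,\|Z\|<1\}$, and put $X=Z/\|Z\|$.

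Since $\|Z\|\le\sqrt{d+1}\le d/2$, the number $t(X)$ has the sign of $j+c$ and satisfies
$$|t(X)|\ge2|j+c|/d,\qquad |t(X)|\le|c|\ \text{ if }j=0.\tag{3}$$
By Lemma A.1(a), an interval of design probability $p$ occurs together with $j=0$ with probability at least $p/(4d^2)$.

**Lemma A.2.** *Let Assumption 3.4 hold. Consider efficiently computable designs whose labels have nonpositive mean and whose intervals have inverse-polynomial length. No polynomial-time algorithm, given polynomially many pairs $(X,\sigma)$ from the reference law, outputs a rule with*
$$E[\sigma f(X)]\ge d^{-4}/8$$
*with probability at least $1/2$, for all large $d$ and all $s$ with $\|s\|_\infty\le d$.*

**Proof.** We transform a vector $\mathbf a\in\mathbb Z_N^{d+1}$ into a pair $(X,\sigma)$. Draw an interval $I$, its label $\sigma$ and a point $c\in I$ according to the design. Draw $U$ uniformly from $[0,1)^{d+1}$ and set
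$$y=(\mathbf a+U)/N+(0,\dots,0,c)\pmod1.$$
Choose $Z=z\in y+\mathbb Z^{d+1}$ with probability $\Phi(z)$, which can be done coordinate by coordinate. Output $(Z/\|Z\|,\sigma)$.

If $\mathbf a$ is uniform, then $y$ is uniform and independent of $\sigma$. In that case $E[\sigma f(X)]\le0$ for every rule $f$.

Suppose $\mathbf a$ is an LWE sample. Except with exponentially small probability, $\|s\|_\infty\le d$ and $|e|\le d$. The first $d$ coordinates of $y$ are uniform. Moreover $t(y)\equiv c+e'\pmod 1$, where $|e'|\le3d^2/N$ and $e'$ is determined independently of $c$. If $e'$ were zero, $Z$ would have exactly the law defined above. Shifting $c$ by $e'$ changes its law by at most $3d^2/(N|I|)$ in total variation, and the conditioning changes the joint law by at most $2^{-d}$.

For a large enough polynomial $N$, all the pairs we use are therefore jointly within $o(1)$ of independent draws from the reference law. Run the supposed algorithm, and average $\sigma f(X)$ over $d^9$ further pairs. Declare "LWE" if the average exceeds $d^{-4}/16$. By Chebyshev's inequality, this test has advantage at least $1/2-o(1)$, contradicting Assumption 3.4. ∎

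### A.2 Proofs for Section 4

**Proof of Theorem 4.1.** Matrix norms and inner products are Frobenius.

*Step 1: The size of $G$.* By the choice of $p$, each update is orthogonal to $G_i$. Its squared norm is at most $M^2(J+1)$. Hence $\|G_{n+1}\|^2\le nM^2(J+1)$.

*Step 2: Representing a path.* Let $\vartheta_0,\dots,\vartheta_{m-1}$ lie in the unit ball and have total variation $\ell'$. Put $\vartheta_m=-\vartheta_0$. Define a matrix $T$ whose column at the root block is $\vartheta_0$. At any other block $I$, with parent $I'$, its column is $\vartheta_{\min I}-\vartheta_{\min I'}$. By telescoping, $T\psi_j=\vartheta_j$ for all $0\le j\le m$.

On each of the $J$ levels below the root, the nonzero columns are increments over non-overlapping ranges. Their norms are at most $2$ and sum to at most $\ell'$. Thus $\|T\|^2\le1+2J\ell'$. Define
$$S_i=(\omega_j^\top\delta_i)\,\phi(X_i)^\top\big(p\vartheta_j+(1-p)\vartheta_{j+1}\big),\qquad j=j_i(X_i),\ p=p_i(X_i).$$
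By Cauchy–Schwarz,
$$\sum_iS_i=\langle T,G_{n+1}\rangle\le M(J+1)\sqrt{n(1+2\ell')}.\tag{4}$$

*Step 3: The break-even error.* We take $\vartheta_j=\theta_{\tilde\omega_j}$, with $\tilde\omega_j$ chosen as follows. If $1+\ell\le n^{1/3}$, let $\tilde\omega_j=\omega_j$, so that $\ell'\le\ell$. Otherwise round the angle of $\omega_j$ down to a multiple of $\pi/\lceil n^{1/3}\rceil$, so that $\ell'\le2\lceil n^{1/3}\rceil$. In both cases $\tilde\omega_m=-\tilde\omega_0$. For large enough $C_*$, we also have $M\|\omega_j-\tilde\omega_k\|\le\Gamma/2$ whenever $k\in\{j,j+1\}$.

Given the sample, draw $i$ uniformly and draw a fresh $X$. Let $j=j_i(X)$. Let $k=j$ with probability $p_i(X)$, and $k=j+1$ otherwise. Write $\bar E$ for expectation over these draws.

The functions $j_i$ and $p_i$ depend only on the first $i-1$ observations, and $|S_i|\le M$. By (4) and the Azuma–Hoeffding inequality, with probability at least $1-\epsilon$,
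$$\bar E\big[(\omega_j^\top\delta)(\phi^\top\vartheta_k)\big]=\frac1n\sum_iE[S_i\mid\text{past}]\le\frac{M\big[(J+1)\sqrt{1+2\ell'}+\sqrt{2\log(1/\epsilon)}\big]}{\sqrt n}\le\frac\Gamma2.$$
Replacing $\omega_j$ by $\tilde\omega_k$ and applying (2) gives $\gamma\bar E|\tilde\omega_k^\top\delta|^{1+\beta}\le\Gamma$. Jensen's inequality then yields
$$\bar E|\omega_j^\top\delta|\le(\Gamma/\gamma)^{1/(1+\beta)}+\Gamma.\tag{5}$$

*Step 4: Orientation.* Suppose $\delta(X)\ne0$, and let $v=\delta/\|\delta\|\in\mathcal K$. By definition, $|\omega_j^\top v_j|\le|\omega_j^\top v|$. So each of $v$ and $v_j$ is within $\sqrt2\,|\omega_j^\top v|$ of one of the two unit vectors orthogonal to $\omega_j$. It follows that
$$\min\{\|v-v_j\|,\|v+v_j\|\}\le3|\omega_j^\top v|.$$
Since $\|v-v_j\|\le2\le\|v+v_j\|/\zeta$ and $\zeta\le1$, we obtain $\|v-v_j\|\le3|\omega_j^\top v|/\zeta$.

Now take any unit $\omega$. If $1\{\omega^\top v_j>0\}\ne1\{\omega^\top v>0\}$, then
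$$|\omega^\top\delta|\le\|\delta\|\,\|v-v_j\|\le3|\omega_j^\top\delta|/\zeta.$$
Hence $L_\omega(\hat f_\omega)\le(3/\zeta)\bar E|\omega_j^\top\delta|$, and (5) completes the proof. ∎

**Proof of Corollary 4.1.** Work on the event of Theorem 4.1. Let $\mathcal Z$ be the convex hull of the points $(W(\hat f_\omega),K(\hat f_\omega))$. For every rule $f$ and unit $\omega$,
$$\omega^\top(W(f),K(f))^\top\le\max_{z\in\mathcal Z}\omega^\top z+\Delta_n.$$
By separation, $(W(f),K(f))$ is within distance $\Delta_n$ of $\mathcal Z$.

There are at most $8n$ distinct rules $\hat f_\omega$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ all their mixtures satisfy $|W_n-W|\le\Delta_n'$ and $|K_n-K|\le\Delta_n'$.

If $K(f)\le B$, a mixture whose welfare-cost pair is nearest to that of $f$ is feasible for the linear program. Its empirical welfare is at least $W(f)-\Delta_n-\Delta_n'$. Applying the deviation bounds to $\hat f_B$, and taking the supremum over $f$, gives both claims. ∎

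**Proof of Theorem 4.2.** We have $\|g^{(i)}\|\le M/\eta$. Expanding $\|\theta^{(i+1)}-\theta_\omega\|^2$ and summing over $i$ gives
$$\sum_i(g^{(i)})^\top(\theta_\omega-\theta^{(i)})\le M\sqrt n/\eta=n\Delta''.$$
Write $z=\omega^\top\delta(X)$. Given the past, the $i$th term has mean $E[\,|h-f_{\theta^{(i)}}|\,R\,]$, where
$$R=\frac{z\,\phi^\top(\theta_\omega-\theta^{(i)})}{|\phi^\top\theta^{(i)}|+\eta}.$$
Where $f_{\theta^{(i)}}=1\{z>0\}$, we have $R\ge-|z|$, because $z\phi^\top\theta_\omega\ge0$.

Elsewhere $-z\phi^\top\theta^{(i)}=|z||\phi^\top\theta^{(i)}|$, so $R\ge0$. If in addition $|z|\ge\Delta''$, then (2) gives $z\phi^\top\theta_\omega\ge\eta|z|$, so $R\ge|z|$. Thus $R\ge|z|-\Delta''$ on this set.

The conditional mean is therefore at least $L_\omega(f_{\theta^{(i)}})-L_\omega(h)-\Delta''$. Averaging over $i$ and taking expectations proves the result. ∎

### A.3 Proofs for Section 5

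Write $L=L_{\omega(u)}$. Choose $v_\pm\in\mathcal K$ with $\|v_\pm\|\le1/2$ and $\omega(u)^\top v_\pm=\pm b$, where $b>0$. Put
$$\bar v=(v_++v_-)/2,\qquad w=(v_+-v_-)/2.$$
Then $\omega(u)^\top\bar v=0$ and $\omega(u)^\top w=b$. By convexity, $\bar v+aw\in\mathcal K$ for $|a|\le1$.

In every construction, $Y_0=C_0=0$, $D$ is an independent fair coin, and $\|(Y_1,C_1)\|\le1$. Hence $M=2$ and $|\omega^\top\delta|\le1$. We use two elementary facts.

**(F1)** Suppose $\delta(X)$ always lies on one of three fixed rays. The directions orthogonal to these rays cut $[0,\pi)$ into at most four intervals. If on the interior of each interval a single $\theta$ satisfies (2), then by continuity it does so on the closure. In that case $\ell\le6$.

**(F2)** Suppose $\delta=\bar v+\alpha h(X)w$ with $|h|\le1$, and $\omega^\top\delta$ takes both signs. Then $|\omega^\top\bar v|\le\alpha\|w\|$, so $|\omega^\top\delta|\le\alpha$.

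**Proof of Theorem 5.2.** Let $X$ be uniform on the $2k$ signed coordinate vectors of $\mathbb R^k$, and let $\phi(x)=(1,x)/\sqrt2$. Put $\alpha=\frac14\sqrt{k/n}$. For $\varsigma\in\{-1,1\}^k$, set $(Y_1,C_1)=\bar v+\xi w$, where $\xi\in\{-1,1\}$ and $E[\xi\mid X]=\alpha\,\varsigma^\top X$.

If $\omega^\top\delta$ has constant sign, the intercept verifies (2) with $\gamma=1/2$. Otherwise take $\theta=\pm(0,\varsigma)/\sqrt k$. Then $|\phi^\top\theta|=1/\sqrt{2k}\ge\alpha^\beta/2$, because $k^{1+\beta}\le n^\beta$. By (F1) and (F2), the distribution has the required properties.

Flipping one coordinate of $\varsigma$ changes the sample law by a Kullback–Leibler divergence of
$$\frac n{2k}\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac1{12}.$$
By Pinsker's inequality, the total variation distance is at most $1/4$. Averaged over $\varsigma$, the probability of a wrong assignment at each support point is then at least $3/8$. Every wrong assignment costs $\alpha b$. So $EL\ge3\alpha b/8$ for some $\varsigma$. ∎

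**Proof of Theorem 5.1(a).** Take $k=1$ in the preceding proof. Since $0\le L\le\alpha b$, Markov's inequality applied to $\alpha b-L$ gives
$$P(L\le\alpha b/20)\le\frac{5/8}{19/20}<\frac23.$$
Thus $r_{\rm all}\le1/2$.

For the converse, consider the Gibbs posterior of Corollary 5.1. Write $U(\theta)=\omega(u)^\top(W(f_\theta),K(f_\theta))^\top$, let $U_n$ be its empirical counterpart, and put $\lambda'=\lambda\sqrt{1+u^2}$. If $\theta_{\omega(u)}=0$, every rule has zero regret. Otherwise rescale it to a unit vector, which preserves (2).

Let $\Theta_*$ be the set of $\theta$ whose direction is within $\varrho=\gamma n^{-\beta}/2$ of $\theta_{\omega(u)}$. By (2), such rules err only where $|\omega(u)^\top\delta|\le1/n$. The sphere is covered by $(3/\varrho)^q$ caps of radius $\varrho$, so $\pi(\Theta_*)\ge(\varrho/3)^q$.

The posterior $\hat\rho$ maximizes $\int U_n\,d\rho-D_{\rm KL}(\rho,\pi)/\lambda'$. The Donsker–Varadhan inequality and Hoeffding's lemma give
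$$E\int(U_n-U)\,d\hat\rho\le\frac{E\,D_{\rm KL}(\hat\rho,\pi)}{\lambda'}+\frac{\lambda'M^2}{2n}.$$
Comparing $\hat\rho$ with $\pi(\cdot\mid\Theta_*)$, we obtain
$$E\int L(f_\theta)\,d\hat\rho\le\frac1n+\frac{q\log(3/\varrho)}{\lambda'}+\frac{\lambda'M^2}{2n}=O\big(\sqrt{q/n}\,\log(qn)\big).\tag{6}$$
By Markov's inequality, a draw from $\hat\rho$ attains every exponent below $1/2$. ∎

The remaining constructions use the features $\phi(x)=(1,x,x\otimes x)/\sqrt3$ on the unit sphere of $\mathbb R^{d+1}$, so $d^2\le q\le2d^2$. The coefficient vector of $t$ has squared norm at most $d^3+1$. Hence, for $|c_0|,|c_1|\le1$,
$$\frac{c_0+c_1t(x)-t(x)^2}{2d^3}=\phi(x)^\top\theta\quad\text{for some }\|\theta\|\le1.\tag{7}$$

**Proof of Theorem 5.1(b) when $\mathcal K$ contains no line.** Theorem 4.1 gives $r_{\rm poly}\ge1/(2+2\beta)$. For $\beta=0$, part (a) gives the reverse inequality.

Let $\beta>0$, and suppose that a polynomial-time procedure attains $r>1/(2+2\beta)$ with constant $A$. Put
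$$n=d^k,\qquad\alpha=(nd^3)^{-1/(2+2\beta)},\qquad\tau=\alpha^\beta.$$
Fix $k$ so large that $\tau\le d^{-4}$ and $q^An^{-r}\le\alpha b/(16d^2)$ for all large $d$.

*Step 1: The population.* Use the design in which $\sigma$ is a fair sign and $c$ is uniform on $\sigma[\tau,2\tau]$. By (3), layer $0$ has $\tau/d\le\sigma t(X)\le2\tau$, while all other layers have $|t(X)|\ge1/d$. Put
$$h(x)=\operatorname{sign}(t(x))\,1\{|t(x)|\le2\tau\}.$$
Then $h(X)=\sigma1\{j=0\}$ and $P(h=1)\ge1/(8d^2)$.

Define $P_s$ by drawing $X$ from the reference law and setting $(Y_1,C_1)=\bar v+\xi w$, where $\xi\in\{-1,1\}$ and $E[\xi\mid X]=\alpha h(X)$.

*Step 2: $P_s\in\mathcal P_q$.* If $\omega^\top\delta$ has constant sign, the intercept verifies (2). Otherwise, since $\omega^\top\delta$ is monotone in $h$, its sign separates $\{h=1\}$ or $\{h=-1\}$ from the rest of the support.

On the support, the polynomial $\pm t/(2d)-t^2$ is positive exactly on $\{h=\pm1\}$, and its absolute value is at least $\tau/(4d^2)$. By (7), there is a $\theta$ with the required signs and
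$$|\phi^\top\theta|\ge\tau/(8d^5)\ge q^{-4}\alpha^\beta.$$
Now apply (F1) and (F2).

*Step 3: Simulating $P_s$.* Given a reference pair $(X,\sigma)$, draw $\xi\in\{-1,1\}$ with mean $\alpha\sigma$. This requires no knowledge of $s$. It gives $E[\xi\mid X]=\alpha\bar\sigma(X)$, where $\bar\sigma(X)=E[\sigma\mid X]$. By Jensen's inequality,
$$E(\bar\sigma-h)^2\le E\big(E[\sigma\mid X,j,|c|]-h(X)\big)^2.$$
Layer $0$ contributes nothing to the right side.

Fix $j\ne0$ and $|c|$, and let $p_\pm$ be densities of $\mu_{j\pm|c|}$ with respect to a common measure. The conditioning in the reference law multiplies probabilities by at most $2$. By Lemma A.1(b), this layer therefore contributes at most
$$\int\frac{(p_+-p_-)^2}{p_++p_-}\le2H^2(\mu_{j+|c|},\mu_{j-|c|})\le2\Big(\frac{15\,d\,\tau}{|j|}\Big)^2.$$
Summing over $j\ne0$ gives
$$E(\bar\sigma-h)^2\le1500\,d^2\tau^2.\tag{8}$$
Bound the Kullback–Leibler divergence by the $\chi^2$ divergence. The divergence of the $n$ simulated observations from $P_s^{\otimes n}$ is then at most $2n\alpha^2E(\bar\sigma-h)^2\le3000/d$. Their total variation distance is thus $o(1)$.

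*Step 4: The contradiction.* Run the procedure on the simulated observations. With probability at least $2/3-o(1)$, its rule $f$ has $L(f)\le\alpha b/(16d^2)$ under $P_s$. Since
$$L(f)=\alpha b\,\big(P(h=1)-E[hf]\big),$$
this implies $E[hf]\ge1/(16d^2)$. By (8),
$$E[\sigma f]=E[\bar\sigma f]\ge\frac1{16d^2}-39\,d\,\tau\ge\frac{d^{-4}}8.$$
This contradicts Lemma A.2. ∎

**Proof of the remaining claims in Theorem 5.1.** Exponent zero is trivially attained, so it suffices to rule out positive exponents. Use the following design.

- With probability $d^{-2}$, let $\sigma=1$ and draw $c$ uniformly from $[-d^{-3},d^{-3}]$.
- Otherwise let $\sigma=-1$ and $c=\pm c'$, where the sign is fair and $c'$ is uniform on $[1/(2d),1/d]$.

Let $F=\{x:|t(x)|\le d^{-3}\}$. By (3), $X\in F$ exactly when $\sigma=1$ and $j=0$. Otherwise $|t(X)|\ge d^{-2}$. Hence $P(F)\ge d^{-4}/4$, and $\bar\sigma=E[\sigma\mid X]$ equals $1$ on $F$.

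For $j\ne0$, $|c|\le d^{-3}$ and $c'\in[1/(2d),1/d]$, Lemma A.1(c) gives
$$\mu_{j+c}\le\Big(\frac{1+d^{-3}}{1-1/d}\Big)^d\mu_{j-\operatorname{sign}(j)c'}\le3\,(\mu_{j+c'}+\mu_{j-c'}).$$
Sum over $j\ne0$ and average over $c$ and $c'$. Off $F$, the conditional odds of $\sigma=1$ are at most $6d^{-2}/(1-d^{-2})$. Thus
$$-1\le\bar\sigma\le-1+1/d\quad\text{off }F.\tag{9}$$

Apply (7) to $d^{-4}/2-t^2$. It gives a $\theta$ that separates $F$ from the rest of the support, with $|\phi^\top\theta|\ge d^{-7}/8\ge q^{-4}$. Consequently (2) holds, using $\pm\theta$ or the intercept, whenever $\omega^\top\delta$ has one sign on $F$ and one sign off $F$.

We now define three populations.

*Part (c).* Put $(Y_1,C_1)=|\bar\sigma(X)|\,\bar v+\sigma w$. Then $\delta=v_+$ on $F$ and $\delta=|\bar\sigma|\,v_-$ off $F$. By (F1), this distribution belongs to $\mathcal P_q$. A penalized procedure sees only $X$, $D$ and $Y-uC=D\,b\,\sigma\sqrt{1+u^2}$. These can be generated from $(X,\sigma)$.

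*Part (b), when $\mathcal K$ contains a line.* If that line is $\{y=uc\}$, convexity forces $\mathcal K=\mathbb R^2$. In every case, therefore, $\mathcal K$ contains a line through the origin other than $\{y=uc\}$, and we may choose $v_-=-v_+$. Then $\bar v=0$ in the preceding population. Its full data can be generated from $(X,\sigma)$.

*Part (d).* Put $(Y_1,C_1)=\bar v+\sigma w$, which can again be generated from $(X,\sigma)$. We have $\delta=v_+$ on $F$, and (9) gives $\|\delta-v_-\|\le1/d$ off $F$. So (2) holds, with $\ell\le6$, outside the set $\{\omega:|\omega^\top v_-|\le1/d\}$. This set is a pair of opposite arcs of length $O(1/d)=o(q^{-1/3})$. They stay away from $\omega(u)$, since $\omega(u)^\top v_-=-b$.

In all three cases $\omega(u)^\top\delta=b\bar\sigma$, so
$$L(f)=b\,\big(P(F)-E[\sigma f]\big).$$
Suppose a procedure of the relevant kind attained a positive exponent. With $n$ a large enough power of $d$, it would achieve $L(f)\le b\,d^{-4}/8$ with probability at least $2/3$. Then $E[\sigma f]\ge d^{-4}/8$, contradicting Lemma A.2. ∎

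**Proof of Corollary 5.1.** By Markov's inequality, an exact draw has regret at most twelve times the bound in (6) with probability at least $11/12$. A sampler's draw therefore meets this bound with probability at least $2/3$, and so attains every exponent below $1/2$. For penalized samplers this contradicts Theorem 5.1(c). For arbitrary samplers it contradicts Theorem 5.1(b), if $\beta>0$ or $\mathcal K$ contains a line. ∎
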